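# What Randomized Exploration Designs: Arbitrary Dynamics with Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the experimental design produced by RPO-Explore, the preference-free exploration method of Schlaginhaufen, Ouhamma and Kamgarpour (2025). Classical sequential designs converge to an optimal design. We ask which design the randomized method converges to, and show that there need not be one. Even with deterministic transitions and an exact planner, its normalized design matrix can track arbitrary prescribed dynamics, and it can cycle forever. Nevertheless, in every Markov decision process, the design after $T$ rounds has Gaussian width $O(d/\sqrt T)$. This is optimal in the worst case and has no logarithmic factor.

These results also explain the extra $\sqrt d$ in the method's known guarantee. We prove that the factor is real, and trace it to shrinkage by the norm-constrained likelihood estimator. With the same exploration loop and a different final stage, a single batch of $O(\kappa d^2/\varepsilon^2)$ preference labels yields an $\varepsilon$-optimal policy.

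## 1 Introduction

Reinforcement learning (RL) from preferences infers a reward from comparisons between trajectories. Annotation is slow, so it is attractive to choose all comparisons before any is labelled. This is a problem of experimental design in which design points are reached only by running policies.

The classical sequential method adds a point of largest predictive variance, and it converges to a D-optimal design (Wynn, 1970). Optimistic bandit algorithms have the same limit when reward gaps are small (Liu et al., 2026). For trajectories, however, variance maximization is not a standard RL problem. Schlaginhaufen et al. (2025), henceforth SOK, replace it by a randomized step. Their algorithm RPO-Explore draws a Gaussian reward whose covariance is the inverse design matrix, and passes it to an RL oracle. With $d$ features and link constant $\kappa$, they prove suboptimality $\widetilde O(\sqrt{\kappa d^3/T})$ after $T$ comparisons. They attribute one factor $\sqrt d$ to randomization and leave its removal open.

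For linear bandits with numerical rewards, this factor is better understood. It appears in the analysis of Thompson sampling (Abeille and Lazaric, 2017), whose variance inflation cannot simply be dropped (Hamidi and Bayati, 2020). It can be avoided on smooth, strongly convex action sets (Abeille et al., 2025), and on general sets by staged or restarted sampling (arXiv:2612.40460). All these methods adapt to feedback. For non-adaptive sampling, the relevant criterion is a Gaussian width (Katz-Samuels et al., 2020; Maiti et al., 2026), which those works optimize directly over a known action set.

To our knowledge, the long-run behaviour of the randomized design has not been examined. *Which design does RPO-Explore converge to, and in what sense is it a good one?*

**Contributions**

- We show that the design can track any prescribed dynamics in logarithmic time. In particular, it need not converge (Theorem 3.1 and Corollary 3.2).
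- We prove that its Gaussian width is nevertheless $O(d/\sqrt T)$, also with random transitions and an approximate oracle (Theorem 3.3).
- We show that RPO-Explore can have suboptimality $\Omega(\sqrt{d^3/(T\log T)})$, so the exponent $3/2$ of SOK is tight for their algorithm (Theorem 3.4).
- We change only the labelling and estimation stage, and reduce the number of labels from $\widetilde O(\kappa d^3/\varepsilon^2)$ to $O(\kappa d^2/\varepsilon^2)$. The dependence on $d$ and $\varepsilon$ is optimal even among adaptive methods (Theorem 4.1).

## 2 Preliminaries

**Notation** We write $\|x\|_A^2=x^\top Ax$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_{\psi_2}$ is the subgaussian norm. The letters $c,C$ denote positive absolute constants.

**Setting** We use the model of SOK. A Markov decision process (MDP) with discount $\gamma$ has features $\phi(s,a)\in\mathbb R^d$ of norm at most $L$. Its reward is $\langle\theta^*,\phi(s,a)\rangle$, where $\|\theta^*\|\le B$. Let $\phi(\tau)$ be the discounted feature sum of a trajectory, and $\phi(\pi)$ its mean under a policy $\pi$. Differences of these vectors have norm at most $R:=2L/(1-\gamma)$. We put $\mathcal Z=\{\phi(\pi)\}$ and
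$$\mathsf{SubOpt}(\hat\pi)=\sup_{z\in\mathcal Z}\langle\theta^*,z-\phi(\hat\pi)\rangle .$$
A *one-step* MDP moves, after its first action, to an absorbing state with zero features.

**Preference model** A query on $(\tau,\tau')$ returns $1$ with probability $\sigma(\langle\theta^*,\phi(\tau)-\phi(\tau')\rangle)$, where $\sigma(u)=1/(1+e^{-u})$. Labels are independent given the queried pairs. A pair may be queried repeatedly, as in the optimal design subroutine of SOK. We set $\kappa=1/\dot\sigma(BR)$.

**RL oracle** Given $\theta$, the oracle returns a policy whose value for the reward parameter $\theta$ is within $\varepsilon_0$ of optimal, except with a prescribed failure probability. An *exact* oracle always returns an optimal deterministic policy.

**Randomized exploration** Start from $V_1=\lambda I$ and a policy $\pi_0$. Round $t$ of the *exploration loop* is as follows.

1. Draw $g_t\sim\mathcal N(0,I)$, and obtain $\pi_t$ by calling the oracle on $\tilde\theta_t=V_t^{-1/2}g_t$.
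2. Draw fresh trajectories $\tau_t$ from $\pi_t$ and $\tau_t'$ from $\pi_{t-1}$.
3. Set $x_t=\phi(\tau_t)-\phi(\tau_t')$ and $V_{t+1}=V_t+x_tx_t^\top$.

RPO-Explore runs $T$ rounds with $\varepsilon_0=1/\sqrt T$ and then labels each pair once. It maximizes the likelihood over $\|\theta\|\le B$ and calls the oracle on the maximizer. We write $\mathbb E_t$ for expectation given everything before round $t$.

**Gaussian width** For $V\succ0$, define
$$w(V)=\mathbb E\sup_{z\in\mathcal Z}\langle\theta,z\rangle,\qquad\theta\sim\mathcal N(0,V^{-1}),$$
and let $w_t=w(V_t)$. By Jensen's inequality, $V\preceq V'$ implies $w(V')\le w(V)$. Restricting the supremum to two points gives
$$\sup_{z,z'\in\mathcal Z}\|z-z'\|_{V^{-1}}\le\sqrt{2\pi}\,w(V).\tag{1}$$

## 3 The design of randomized exploration

### 3.1 Dynamics

With an exact oracle the loop does not depend on $T$, so we may run it forever. Directions that have been explored less receive larger rewards, and one might expect this feedback to lead to an equilibrium. In fact it is compatible with arbitrary dynamics.

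**Theorem 3.1.** *Let $f:\mathbb R^m\to[1/2,2]^m$ be continuous, and let $\lambda>0$ and $\eta,\delta\in(0,1)$. There are integers $k,t_0$ and a finite deterministic one-step MDP with $d=(m+1)k$ such that the following holds. Run the exploration loop with an exact oracle and a deterministic $\pi_0$. With probability at least $1-\delta$, there is a sequence $v_t\in\mathbb R^m$ with $v_1=(1,\dots,1)$ such that, for all $t\ge1$,*
$$v_{t+1}=v_t+\frac{f(v_t)-v_t+\xi_t}{t_0+t},\qquad\|\xi_t\|_\infty\le\eta,$$
*and*
$$\left\|\frac{t_0}{\lambda(t_0+t-1)}V_t-\operatorname{diag}(1,v_t)\otimes I_k\right\|_{\rm op}\le\eta .$$

The recursion is a perturbed Euler scheme for $\dot v=f(v)-v$ on the time scale $\log t$. Any continuous vector field on a compact set takes this form after a change of scale and origin in space and a slowing of time.

**Corollary 3.2.** *For every $\lambda>0$ and $\delta\in(0,1)$, there is a finite deterministic MDP on which, with an exact oracle, $V_t/t$ fails to converge with probability at least $1-\delta$.*

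Thus there is no design criterion to whose unique optimal matrix the loop always converges.

**Comparison with prior work** Wynn's method converges on every finite spanning set of vectors, so the failure is caused by replacing variance maximization with random rewards. The form of Theorem 3.1 is modelled on the theorem of Smale (1976) that competitive population models admit arbitrary dynamics. The passage from a mean field to a random process follows the usual approach of stochastic approximation (Benaïm, 1999).

**Proof idea** A cube and a cross-polytope of equal radius add the same variance to the design, but the cube has far larger Gaussian width. We use cubes to determine which action is selected, and cross-polytopes to determine what it adds. The two roles can then be programmed separately. The proofs are in Appendix A.

### 3.2 Gaussian width

Although the design may keep moving, its width is controlled at every horizon.

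**Theorem 3.3.** *Consider any MDP, and suppose that the oracle always returns an $\varepsilon_0$-optimal policy. Let $\rho=R^2/\lambda$. For all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$w_{T+1}\le2\varepsilon_0+11\sqrt{\frac{(1+\rho)\,d\,(d+\log(1/\delta))}{T}} .$$

If each oracle call fails with probability at most $\delta'/T$, the bound holds with probability $1-\delta-\delta'$. To see this, couple the run with one in which failed outputs are replaced by $\varepsilon_0$-optimal policies.

No design has a better worst-case rate. If $\mathcal Z$ is the ball of radius $R/2$, any $T$ comparisons give $\operatorname{tr}V\le d\lambda+TR^2$. Hence
$$w(V)\ge\frac{R}{\sqrt{2\pi}}\sqrt{\operatorname{tr}V^{-1}}\ge\frac{d}{\sqrt{2\pi(T+d/\rho)}} .$$

**Comparison with prior work** SOK bound the left side of (1) by $\widetilde O(d/\sqrt T)$. This only implies a width of $\widetilde O(d^{3/2}/\sqrt T)$. Theorem 3.3 bounds the larger quantity at their rate and removes the logarithms. Designs of width $O(d/\sqrt T)$ exist for every known action set (Maiti et al., 2026). Here one is produced with a single approximate oracle call per round, without knowledge of the transitions and without restarts.

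**Proof idea** An elliptical potential argument would cost a factor $\sqrt{\log T}$. We instead track $\operatorname{tr}(V_sV_t^{-1})$, which can decrease by at most $d$ after time $s$. For an exact oracle this gives an inequality of the form
$$\sum_{t\ge s}w_t^4\lesssim d^2w_s^2,$$
which forces $w_t\lesssim d/\sqrt t$. The comparison of a trace with a Frobenius norm is borrowed from the information-ratio argument of Russo and Van Roy (2016). See Appendix B.

### 3.3 A limitation of the constrained estimator

A small width protects against centered estimation noise. It protects much less against bias in one fixed direction, and the norm constraint in RPO-Explore creates such a bias.

**Theorem 3.4.** *Let $d\ge C$, $d^3\le T\le e^{d/10}$ and $\lambda>0$. There are a one-step MDP with $B=L=2$ and $\gamma=1/2$, and an initial policy, such that RPO-Explore with an exact oracle satisfies*
$$\mathsf{SubOpt}(\hat\pi)\ge c\sqrt{\frac{d^3}{T\log T}}$$
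*with probability at least $1/2$.*

Here $\kappa$ is an absolute constant. The bound therefore matches Theorem 3.5 of SOK up to logarithmic factors.

**Proof idea** We hide the best action behind a sphere of short actions, a device familiar from oracle lower bounds in convex geometry (Brieden et al., 2001). The labels leave enough uncertainty that every estimate in the ball of radius $B$ undervalues this action by a constant factor. A worse action is valued correctly and is returned instead. See Appendix C.

## 4 An algorithm with optimal dependence on the dimension

### 4.1 Algorithm

Theorems 3.3 and 3.4 suggest keeping the exploration loop and removing the bias. We concentrate the labels on $O(d)$ stored pairs, so that their empirical logits are nearly unbiased. We then regress on these logits, following an idea of Berkson (1944).

**Algorithm 1** (input: $T,\varepsilon,\delta$; write $\ell=\log(5/\delta)$)

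1. Run the exploration loop for $T$ rounds with $\lambda=R^2$, $\varepsilon_0=1/\sqrt T$ and oracle failure probability $\delta/(5T)$.
2. Apply Lemma E.1 to the vectors $(x_t,1)\in\mathbb R^{d+1}$. This gives weights $\omega_t\ge0$, supported on a set $S$ with $|S|\le9(d+1)$, such that
$$\sum_t\omega_tx_tx_t^\top\succeq\sum_tx_tx_t^\top,\qquad\sum_t\omega_t\le4T .$$
3. In one batch, request $n_t=\lceil\kappa\omega_t/(BR)^2+30\kappa(d+\ell)\rceil$ labels for each pair $t\in S$. Let $\hat p_t$ be their mean. Set $\hat r_t=\sigma^{-1}(\hat p_t)$, or $\hat r_t=0$ if $\hat p_t\in\{0,1\}$.
4. Compute
$$\hat\theta=\arg\min_{\theta\in\mathbb R^d}\ \frac{\|\theta\|^2}{B^2}+\sum_{t\in S}\frac{n_t}{\kappa}\big(\langle\theta,x_t\rangle-\hat r_t\big)^2 .$$
5. Return the oracle's policy for $\hat\theta$, with accuracy $\varepsilon/2$ and failure probability $\delta/5$.

Apart from the oracle calls, all steps take time polynomial in $d$, $T$ and the number of labels.

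### 4.2 Theoretical result

**Theorem 4.1.** *Let $0<\varepsilon\le\min\{1,BR\}$ and $\delta\in(0,1)$. With $T=\lceil C(BR)^2d(d+\ell)\ell/\varepsilon^2\rceil$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses one batch of*
$$O\!\left(\frac{\kappa\,d\,(d+\ell)\,\ell}{\varepsilon^2}\right)$$
*labels, on at most $9(d+1)$ distinct pairs.*

*Conversely, let $B=L=1$, $\gamma=1/2$ and $\varepsilon\le1/4$. Every algorithm, adaptive or not, that uses at most $d^2/(64\varepsilon^2)$ labels fails on some instance with probability at least $1/7$.*

**Comparison with prior work** At fixed confidence, Algorithm 1 uses $O(\kappa d^2/\varepsilon^2)$ labels. RPO-Explore uses $\widetilde O(\kappa d^3/\varepsilon^2)$, and the adaptive reduction of Wang et al. (2023) uses $\widetilde O(\kappa^2d^3/\varepsilon^2)$. Zhan et al. (2024) use $\widetilde O(\kappa^2d^2/\varepsilon^2)$, but must maximize a norm over policies. Algorithm 1 also needs no factor $\kappa$ in its number of rollouts and oracle calls.

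**Proof idea** The design is fixed before any label is seen. The estimation error therefore splits into a subgaussian part, controlled by the width, and a bias of constant size in the design norm, controlled by (1). See Appendix D.

## 5 Conclusion

Randomized exploration need not approach any design, yet its designs have the optimal worst-case Gaussian width. The loss of $\sqrt d$ in RPO-Explore arises when such a design is combined with a biased estimator, and it can be removed after exploration has ended.

Several limitations remain. Theorem 3.1 uses a high dimension, and we do not determine the smallest dimension in which convergence can fail. Algorithm 1 relies on independent repeated labels, and we make no optimality claim for its dependence on $\kappa$ or $\delta$. Our results are theoretical and have not been tested empirically.

# Appendix

## A Proof of Theorem 3.1

Split $\mathbb R^d$ into blocks $0,\dots,m$ of size $k$. For $u\in(0,\infty)^{m+1}$, put
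$$D(u)=\operatorname{diag}(u)\otimes I_k,\qquad\tilde f(u)=\big(1,f(u_1/u_0,\dots,u_m/u_0)\big).$$
Let $\mathcal Q=[1/4,4]^{m+1}$. Powers of vectors are taken entrywise. Fix $\eta'\in(0,1/8]$, to be chosen at the end as a function of $f$ and $\eta$ only.

*Step 1 (the actions).* Let $\mathcal G$ be a finite net of the compact set $\{u^{-1/2}/(2\|u^{-1/2}\|):u\in\mathcal Q\}$. All its points have norm $1/2$. If the net is fine, a near-maximizer of $\langle\alpha,u^{-1/2}\rangle$ over $\mathcal G$ is therefore nearly parallel to $u^{-1/2}$.

The map $\tilde f$ is continuous and invariant under scaling. We can thus choose $\mathcal G$ and $\eta''>0$ so that, for all $u\in\mathcal Q$, every $\alpha\in\mathcal G$ whose score is within $\eta''$ of the maximum satisfies
$$\|\tilde f(\alpha^{-2})-\tilde f(u)\|_\infty\le\eta'/2 .\tag{2}$$

For $\alpha\in\mathcal G$, define $\beta_j\ge0$ by $2(\alpha_j^2+\beta_j^2)=\tilde f_j(\alpha^{-2})$. This is possible because $2\alpha_j^2\le1/2$. An action of *type* $\alpha$ is a feature vector $z$ whose $j$th block is
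$$z^{(j)}=\alpha_js+\beta_j\sqrt k\,s_ie_i,\qquad s\in\{\pm1\}^k,\quad i\in\{1,\dots,k\},$$
where $s$ and $i$ are chosen separately in each block. The MDP offers all actions of all types. The action set is invariant under sign changes of coordinates and under permutations within blocks.

Let $z(\theta)$ be the best action for $\theta$, which is unique for almost every $\theta$. Define
$$F(U)=2\,\mathbb E[z(\theta)z(\theta)^\top],\qquad\theta\sim\mathcal N(0,U^{-1}).$$
This map is smooth on positive definite matrices and invariant under scaling of $U$.

*Step 2 (the mean field).* By symmetry, $F(D(u))=D(f_k(u))$, where the $j$th entry of $f_k(u)$ is $\frac2k\mathbb E\|z^{(j)}\|^2$. An action of type $\alpha$ has
$$\tfrac2k\|z^{(j)}\|^2=\tilde f_j(\alpha^{-2})+4\alpha_j\beta_j/\sqrt k .$$
The best reward among actions of this type is
$$\sum_j\big(\alpha_j\|\theta^{(j)}\|_1+\beta_j\sqrt k\,\|\theta^{(j)}\|_\infty\big).$$
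After division by $k\sqrt{2/\pi}$, it converges in probability to $\langle\alpha,u^{-1/2}\rangle$ as $k\to\infty$, uniformly in $u\in\mathcal Q$. The selected type therefore satisfies (2) with probability tending to one. Fix $k$ so large that
$$\|f_k(u)-\tilde f(u)\|_\infty\le\eta'\qquad(u\in\mathcal Q).\tag{3}$$

*Step 3 (stability of the block form).* Let $\mathcal E$ be the orthogonal complement of the span of the matrices $D(u)$ within the symmetric matrices. For $E\in\mathcal E$ we have $\operatorname{tr}(D(u)^{-1}E)=0$. Differentiating the Gaussian density shows that the derivative of $F$ at $D(u)$ in direction $E$ is
$$\mathcal L_uE=-\mathbb E[zz^\top\,\theta^\top E\theta].$$
Changing a sign cannot improve the best action, so $z_i\theta_i\ge0$. Neither can a signed swap within a block, so $(z_i^2-z_j^2)(\theta_i^2-\theta_j^2)\ge0$ for $i,j$ in the same block. The same symmetries give
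$$\begin{aligned}
\mathcal L_uE&=-2\,\mathbb E[z_i\theta_iz_j\theta_j]\,E&&\text{for }E=e_ie_j^\top+e_je_i^\top,\ i\ne j,\\
\mathcal L_uE&=-\tfrac12\mathbb E[(z_i^2-z_j^2)(\theta_i^2-\theta_j^2)]\,E&&\text{for }E=e_ie_i^\top-e_je_j^\top,\ i,j\text{ in one block}.
\end{aligned}$$
The second coefficient depends only on the block. Hence $\mathcal L_u$ preserves $\mathcal E$, and is self-adjoint and negative semidefinite there.

*Step 4 (the noise).* Multiplying all features by $\sqrt{\lambda/t_0}$ turns a run with regularizer $t_0$ into one with regularizer $\lambda$. We may therefore assume $\lambda=t_0$. Put
$$N_t=t_0+t-1,\qquad U_t=\frac{V_t}{N_t},\qquad\bar U_t=\frac{t_0I+\sum_{s<t}F(U_s)}{N_t}.$$
With $z_s=\phi(\pi_s)$ we have $x_s=z_s-z_{s-1}$. Therefore
$$N_t(U_t-\bar U_t)=\sum_{s<t}\big(2z_sz_s^\top-F(U_s)-z_sz_{s-1}^\top-z_{s-1}z_s^\top\big)+z_0z_0^\top-z_{t-1}z_{t-1}^\top .$$
Central symmetry gives $\mathbb E_sz_s=0$. The sum is thus a martingale whose increments are bounded independently of $t_0$.

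Fix $\zeta>0$. For large $t_0$, Azuma's inequality bounds $\Pr(\|U_t-\bar U_t\|_F>\zeta)$ by $2d^2e^{-aN_t}$, with $a>0$ independent of $t$ and $t_0$. Taking $t_0$ large enough, with probability at least $1-\delta$,
$$\|U_t-\bar U_t\|_F\le\zeta\quad\text{for all }t.\tag{4}$$

*Step 5 (tracking).* Assume (4), and write $\bar U_t=D(u_t)+E_t$ with $E_t\in\mathcal E$. We show by induction that $u_t\in\mathcal Q$ and $\|E_t\|_F\le\sqrt\zeta$. This holds for $\bar U_1=I$.

For small $\zeta$, the induction hypothesis and Taylor's formula give
$$F(U_t)=D(f_k(u_t))+\mathcal L_{u_t}E_t+\Xi_t,\qquad\|\Xi_t\|_F\le K\zeta,$$
where $K$ does not depend on $\zeta$, $t_0$ or $t$. Choose $\zeta\le\eta'^2$ with $K\sqrt\zeta\le1$. Then choose $t_0\ge1+\sup_{u\in\mathcal Q}\|\mathcal L_u\|$ large enough for (4).

With $h=1/(t_0+t)$ we have $\bar U_{t+1}=(1-h)\bar U_t+hF(U_t)$. By Step 3, the eigenvalues of $(1-h)\mathrm{Id}+h\mathcal L_{u_t}$ on $\mathcal E$ lie in $[0,1-h]$. Hence
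$$\|E_{t+1}\|_F\le(1-h)\sqrt\zeta+hK\zeta\le\sqrt\zeta .$$
By (3),
$$u_{t+1}=(1-h)u_t+h\big(\tilde f(u_t)+\xi_t'\big),\qquad\|\xi_t'\|_\infty\le2\eta' .$$
This is a convex combination of points of $\mathcal Q$, which completes the induction.

The last display also gives $|u_{t,0}-1|\le2\eta'$ for all $t$. Set $v_t=(u_{t,1},\dots,u_{t,m})$. Since $f$ is uniformly continuous on compact sets, both claims of the theorem follow for $\eta'$ small enough. ∎

**Proof of Corollary 3.2.** Take $m=2$ and $\eta=1/50$, and identify $\mathbb R^2$ with $\mathbb C$. Let $o=7/8+\mathrm i$ and
$$f(o+p)=o+\frac{1+\mathrm i}{8}\cdot\frac{p}{\max\{|p|,1/16\}} .$$
Put $p_t=v_t-o$, so that $p_1=1/8$. Since $|\xi_t|\le1/32$, convexity gives $|p_t|\le1/4$ for all $t$.

Suppose $|p_t|\ge3/32$, and rotate so that $p_t$ is positive real. With $h=1/(t_0+t)$,
$$\operatorname{Re}p_{t+1}\ge(1-h)|p_t|+\tfrac{3h}{32}\ge\tfrac3{32},\qquad\tfrac{3h}{32}\le\operatorname{Im}p_{t+1}\le\tfrac{5h}{32}.$$
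Thus $|p_t|\ge3/32$ for all $t$, and the argument of $p_t$ grows by between $ch$ and $Ch$ in each round. These increments tend to zero and have infinite sum. The upper and lower limits of $v_{t,1}$ therefore differ by at least $3/16>2\eta$, so $V_t/t$ has no limit. ∎

## B Proof of Theorem 3.3

*Step 1 (a correlation matrix).* Let $G_t=\mathbb E_t[x_tg_t^\top]$. Given the past, $\tau_t'$ is independent of $g_t$, so $G_t=\mathbb E_t[\phi(\pi_t)g_t^\top]$. The oracle guarantee gives
$$\|V_t^{-1/2}G_t\|_*\ge\operatorname{tr}(V_t^{-1/2}G_t)=\mathbb E_t\langle\tilde\theta_t,\phi(\pi_t)\rangle\ge w_t-\varepsilon_0 .\tag{5}$$
For $s\le t$, maximizing over orthogonal matrices $O$ and using the rotation invariance of $g_t$ gives
$$\|V_s^{-1/2}G_t\|_*=\max_O\mathbb E_t\langle V_s^{-1/2}Og_t,\phi(\pi_t)\rangle\le w_s .\tag{6}$$
Finally, expanding $\mathbb E_t[(x_t-G_tg_t)(x_t-G_tg_t)^\top]\succeq0$ yields
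$$\mathbb E_t[x_tx_t^\top]\succeq G_tG_t^\top .\tag{7}$$

*Step 2 (a bounded potential).* Fix $s$. For $t\ge s$, the Sherman–Morrison formula gives
$$Y_t:=\operatorname{tr}(V_sV_t^{-1})-\operatorname{tr}(V_sV_{t+1}^{-1})=\frac{\|V_s^{1/2}V_t^{-1}x_t\|^2}{1+\|x_t\|_{V_t^{-1}}^2}.$$
Since $V_s\preceq V_t$, we have $Y_t\in[0,1]$. Telescoping gives $\sum_{t\ge s}Y_t\le d$.

Put $P=V_s^{1/2}V_t^{-1}G_t$ and $Q=V_s^{-1/2}G_t$. By (7), $\|P\|_F^2\le(1+\rho)\mathbb E_tY_t$. Moreover $Q^\top P=G_t^\top V_t^{-1}G_t$. Writing $\mu_i$ for singular values, Lemma E.2 and the Cauchy–Schwarz inequality give
$$\|V_t^{-1/2}G_t\|_*=\sum_i\mu_i(Q^\top P)^{1/2}\le\sqrt{\|Q\|_*\|P\|_*}.$$
Using (5), (6) and $\|P\|_*^2\le d\|P\|_F^2$, we obtain
$$(w_t-\varepsilon_0)_+^4\le(1+\rho)\,d\,w_s^2\,\mathbb E_tY_t .\tag{8}$$

*Step 3 (concentration).* On $[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\exp\sum_{t=s}^T(\frac12\mathbb E_tY_t-Y_t)$ has expectation at most one. By Markov's inequality and (8), with probability at least $1-e^{-u}$,
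$$\sum_{t=s}^T(w_t-\varepsilon_0)_+^4\le2(1+\rho)\,d\,(d+u)\,w_s^2 .\tag{9}$$

*Step 4 (solving the recursion).* Let $J=\lfloor\log_2T\rfloor$, $s_j=2^{J-j}$ and $A=(1+\rho)d(d+\log(1/\delta))$. For $j=1,\dots,J$, apply (9) with $s=s_j$ and $u=\log(1/\delta)+j$. These inequalities hold together with probability at least $1-\delta$.

Since $w_t$ is nonincreasing, they imply
$$s_j\,(w_{s_{j-1}}-\varepsilon_0)_+^4\le2A(1+j)\,w_{s_j}^2 .$$
Taking fourth roots and using $\sqrt{ab}\le(a+b)/2$,
$$w_{s_{j-1}}\le\varepsilon_0+\tfrac12\sqrt{2A(1+j)/s_j}+\tfrac12w_{s_j}.$$
Iterating gives
$$w_{T+1}\le w_{s_0}\le2\varepsilon_0+\sqrt{2A\,2^{-J}}\sum_{j\ge1}2^{-j/2}\sqrt{1+j}+2^{-J}w_1 .$$
The series is at most $5.1$ by the Cauchy–Schwarz inequality. Also $2^{-J}\le2^{-J/2}\le\sqrt{2/T}$ and $w_1\le\frac12\sqrt{\rho d}\le\frac12\sqrt A$. The right side is therefore at most $2\varepsilon_0+11\sqrt{A/T}$. ∎

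## C Proof of Theorem 3.4

*Step 1 (the instance).* Let $k=d-1$, and write vectors as $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^k$. Set
$$r=\frac{k}{32\sqrt T},\qquad\Delta=r\sqrt{\frac{k}{2\log(8T)}} .$$
The assumptions on $d$ and $T$ give $2r\le\Delta\le1/32$.

Draw $v$ uniformly from the unit sphere of $\mathbb R^k$, and let $\theta^*=(1,v)$. There are three kinds of actions:

- the *sphere* $\{(0,u):\|u\|=r\}$;
- the *decoy* $(\Delta/2,0)$;
- the *spike* $(0,\Delta v)$.

The initial state $s$ is uniform on $\{0,1\}$, and $\phi(s,a)=(s,0)+a$. The oracle plays the same best action in both states, and $\pi_0$ plays the decoy. The spike is optimal, and every other action loses at least $\Delta/2$.

*Step 2 (the spike is not found).* Consider an auxiliary run in which the spike is removed during exploration. Its reward samples and design points are independent of $v$. Coupled with it, the true run can first deviate in round $t$ only if $\Delta\langle\tilde\theta_t',v\rangle\ge r\|\tilde\theta_t'\|$. By Lemma E.4(a), this has probability at most $e^{-kr^2/(2\Delta^2)}=1/(8T)$.

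The two runs therefore produce the same estimate $\hat\theta$ with probability at least $7/8$. In Steps 3 and 4 we study the auxiliary run, in which $\|x_t'\|\le2r$.

*Step 3 (the spike is undervalued).* Let $P$ be the joint law of $v$ and the data. Let $Q$ be the same law with labels generated by $(1,0)$ in place of $\theta^*$. By Lemma E.4(b),
$$\mathrm{KL}(P\|Q)\le\frac18\sum_t\mathbb E\langle x_t',v\rangle^2\le\frac{Tr^2}{2k}=\frac{k}{2048}.$$
Under $Q$, the estimate is independent of $v$ and has norm at most $2$. Hence $Q(\langle\hat\theta',v\rangle\ge1/4)\le e^{-k/128}$. For large $d$, Lemma E.4(c) gives
$$P\big(\langle\hat\theta',v\rangle\ge1/4\big)\le\frac1{16}+\frac{128\log2}{k}\le\frac18 .$$

*Step 4 (the decoy is not undervalued).* By Lemma E.5, with probability at least $7/8$,
$$\sum_t\langle x_t,\hat\theta-\theta^*\rangle^2\le Cd\log T .$$
With probability at least $7/8$, the two initial states differ in at least $T/4$ rounds. If $\hat\theta_0<1/2$, each such round has
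$$|\langle x_t,\hat\theta-\theta^*\rangle|\ge\tfrac12(1-\Delta/2)-6r\ge\tfrac13 .$$
This would give $T/36\le Cd\log T$, which is false for $T\ge d^3$ and large $d$. Hence $\hat\theta_0\ge1/2$ on these two events.

*Step 5 (conclusion).* With probability at least $1/2$, all four events hold. The estimated reward of the spike is then below $\Delta/4$, and that of the decoy is at least $\Delta/4$. The output does not play the spike, so
$$\mathsf{SubOpt}(\hat\pi)\ge\Delta/2\ge c\sqrt{d^3/(T\log T)} .$$
The probability bound holds on average over $v$, and hence for some fixed $v$. ∎

## D Proof of Theorem 4.1

*Step 1 (the design).* Let $W=B^{-2}I+\sum_{t\in S}(n_t/\kappa)x_tx_t^\top$. The choice of $\lambda$ and $n_t$ gives $W\succeq V_{T+1}/(BR)^2$. By Theorem 3.3, with probability at least $1-2\delta/5$,
$$w(W)\le BR\,w_{T+1}\le C\,BR\sqrt{d(d+\ell)/T}.\tag{10}$$
From now on we condition on the exploration phase.

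*Step 2 (empirical logits).* Let $r_t=\langle\theta^*,x_t\rangle$, $p_t=\sigma(r_t)$ and
$$\xi_t=\frac{\hat p_t-p_t}{p_t(1-p_t)} .$$
This is a mean of $n_t$ independent centered variables, each with variance and absolute value at most $\kappa$. Bernstein's inequality gives
$$\Pr(|\xi_t|\ge u)\le2\exp\!\Big(-\frac{3n_tu^2}{7\kappa}\Big),\qquad0\le u\le\tfrac12 .\tag{11}$$
The probability that some $|\xi_t|$ exceeds $1/2$ is thus at most $18(d+1)e^{-3(d+\ell)}\le\delta/5$.

Define $\zeta_t=(\hat r_t-r_t)\mathbf 1\{|\xi_t|\le1/2\}$. When $|\xi_t|\le1/2$,
$$\zeta_t=\log\big(1+(1-p_t)\xi_t\big)-\log(1-p_t\xi_t),$$
so $|\zeta_t-\xi_t|\le\xi_t^2$. Otherwise $|\zeta_t-\xi_t|=|\xi_t|\le2\xi_t^2$. Together with (11), this gives
$$|\mathbb E\zeta_t|\le2\kappa/n_t,\qquad\|\zeta_t-\mathbb E\zeta_t\|_{\psi_2}\le C\sqrt{\kappa/n_t}.\tag{12}$$

*Step 3 (noise and bias).* When all $|\xi_t|\le1/2$, we have $\hat\theta-\theta^*=X+b$, where
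$$X=W^{-1}\sum_{t\in S}\frac{n_t}{\kappa}x_t(\zeta_t-\mathbb E\zeta_t),\qquad b=W^{-1}\Big(\sum_{t\in S}\frac{n_t}{\kappa}x_t\,\mathbb E\zeta_t-\frac{\theta^*}{B^2}\Big).$$
The matrix $W$ dominates both $\sum_t(n_t/\kappa)x_tx_t^\top$ and $B^{-2}I$. By (12),
$$\|b\|_W\le\Big(\sum_{t\in S}\frac{4\kappa}{n_t}\Big)^{1/2}+1\le3 .$$
The $\zeta_t$ are independent, so (12) also gives $\|\langle X,z\rangle\|_{\psi_2}\le C\|z\|_{W^{-1}}$ for every $z$. By Lemma E.3 and (1), with probability at least $1-\delta/5$,
$$\sup_{z,z'\in\mathcal Z}\langle X+b,z-z'\rangle\le C\sqrt\ell\,w(W).$$

*Step 4 (suboptimality and labels).* Including the last oracle call, the total failure probability is at most $\delta$. Outside this event, (10) and the choice of $T$ give
$$\mathsf{SubOpt}(\hat\pi)\le\frac\varepsilon2+\sup_{z,z'\in\mathcal Z}\langle\hat\theta-\theta^*,z-z'\rangle\le\varepsilon .$$
The number of labels is at most $4\kappa T/(BR)^2+9(d+1)(30\kappa(d+\ell)+1)$. This has the stated order because $\varepsilon\le\min\{1,BR\}$.

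*Step 5 (lower bound).* We use the standard hypercube argument of Assouad. Take the one-step MDP with actions $\{\pm d^{-1/2}\}^d$, and draw $\theta^*$ uniformly from $\{\pm4\varepsilon d^{-1/2}\}^d$. Flipping one sign of $\theta^*$ changes every logit by at most $16\varepsilon/d$.

By Lemma E.4(b) and the chain rule, the two resulting laws of at most $d^2/(64\varepsilon^2)$ labels have divergence at most $1/2$. Their total variation distance is then at most $1/2$, by Pinsker's inequality. Each coordinate of an action drawn from the output policy therefore has the wrong sign with probability at least $1/4$.

A wrong sign costs $8\varepsilon/d$, so the expected suboptimality is at least $2\varepsilon$. The suboptimality never exceeds $8\varepsilon$, so it exceeds $\varepsilon$ with probability at least $1/7$. ∎

## E Technical results

The following known results are used above.

**Lemma E.1** (Batson et al., 2012, Theorem 3.1). *For $a_1,\dots,a_T\in\mathbb R^n$, one can compute in polynomial time weights $\omega_t\ge0$, at most $9n$ of them nonzero, such that $\sum_ta_ta_t^\top\preceq\sum_t\omega_ta_ta_t^\top\preceq4\sum_ta_ta_t^\top$.*

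**Lemma E.2** (Horn and Johnson, 1991, Theorem 3.3.14). *For square matrices $P,Q$ and $p>0$, the decreasingly ordered singular values satisfy $\sum_i\mu_i(QP)^p\le\sum_i\mu_i(Q)^p\mu_i(P)^p$.*

**Lemma E.3** (Talagrand's comparison; Vershynin, 2018, Theorems 8.5.5 and 8.6.1). *Let $X$ be a centered random vector with $\|\langle X,z\rangle\|_{\psi_2}\le\|z\|_{W^{-1}}$ for all $z$. With probability at least $1-2e^{-u^2}$,*
$$\sup_{z,z'\in\mathcal Z}\langle X,z-z'\rangle\le C\Big(w(W)+u\sup_{z,z'\in\mathcal Z}\|z-z'\|_{W^{-1}}\Big).$$

**Lemma E.4** (standard inequalities).

- (a) *If $v$ is uniform on the unit sphere of $\mathbb R^k$, $\|u\|\le1$ and $s>0$, then $\Pr(\langle u,v\rangle\ge s)\le e^{-ks^2/2}$.*
- (b) $\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)\le(a-b)^2/8$.
- (c) *For every event $E$, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.*

**Lemma E.5** (SOK, Lemma 3.1, with $\lambda=0$). *With probability at least $1-\delta$, the maximum likelihood estimate over $\|\theta\|\le B$ from $T$ labelled pairs satisfies*
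$$\sum_{t\le T}\langle x_t,\hat\theta-\theta^*\rangle^2\le C\kappa\big[\log(1/\delta)+d\log\max\{e,\,2eBRT/d\}\big].$$
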